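\documentclass{llncs}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsfonts}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Analysis of Response Prediction\\ for Low-Regret Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An advertising platform sees what an advertiser buys and at what price, but not what the advertiser earns. Alaei, Badanidiyuru, Mahdian and Yazdanbod modeled this as a $k$-armed bandit with public costs and private rewards. Their algorithm watches an agent whose regret is at most $f(T)$, and picks the arm that is optimal for the largest share of the value vectors consistent with her actions. Their main theorem bounds its regret by $O(k^4(f(T)+1)\log T)$. We give a short proof of this theorem for the same algorithm. The proof sums a single per-round inequality, and its only geometric tool is the way volume changes under scaling. It also avoids a concavity claim in the original proof that is false in general. For the weaker statement that some algorithm achieves the bound, we give a separate one-paragraph proof by completing a square.
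\end{abstract}

\section{Introduction}

When an ad auction changes its rules, prices move and advertisers react. To anticipate the reaction, the platform must learn from the advertisers' past choices, although it does not see their profits and they are still learning themselves. Alaei et al.~\cite{ABMY19} proposed a natural algorithm for this task: keep every value vector under which the agent's regret has stayed within its bound $f$, and let these vectors vote on the next arm. Their main theorem says that this algorithm has regret $O(k^4(f(T)+1)\log T)$ over $T$ rounds with $k$ arms.

The original proof has two stages. The first studies the density of $v_i-v_j$ for a random consistent vector $v$, through three claims and an argument by contradiction. The second fixes a pair of arms, takes a minimal counterexample to a decay estimate, and refutes it by a delicate comparison of harmonic sums. The first stage also has a gap, since it relies on the density being concave.\footnote{Take $k=3$ and $f\equiv0$, and let the agent play arm~1 when all costs are zero. The consistent set becomes $\{v\in[0,1]^3: v_2,v_3\le v_1\}$. On this set $v_2-v_3$ has density $\frac32(1-|z|)^2$ for $z\in[-1,1]$, which is not concave.}

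Our proof uses neither stage. The idea is that whenever the algorithm does worse than the agent, a sizable share of the consistent vectors regard the \emph{agent's} choice as a mistake. These vectors either leave the consistent set or use up part of their regret budget, and both effects are easy to add up. We obtain the explicit bound
\[
k^4\bigl(10+(19+16\ln T)f(T)\bigr)
\]
for the unmodified algorithm, even when the consistent set is not full dimensional (Theorem~\ref{thm:main}).

The result of~\cite{ABMY19} is also announced there in a weaker form, which only asserts that a good algorithm exists. Section~\ref{sec:exist} proves this form independently in one paragraph, with regret $3f(T)+2k^2(1+\ln T)$. Neither proof invokes an outside result.

\section{Related Work}

The work nearest to ours is~\cite{ABMY19}, which contains the only earlier analysis of the voting algorithm that we know of. From it we take the comparison of the algorithm with the agent in each round, the maxima of $v_i-v_j$ over the consistent set as a measure of progress, and, in Section~\ref{sec:exist}, the grouping of rounds by pairs of arms. Consistent sets for no-regret agents go back to Nekipelov, Syrgkanis and Tardos~\cite{NST15}.

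A second line of work studies online inverse linear optimization, where better rates are known for other algorithms. In dimension $d$, regret $O(d\log T)$ plus a term for the agent's suboptimality is obtained by Newton-type methods~\cite{STBO25} and by a second-order perceptron~\cite{S26}. Paes Leme, Podimata and Schneider~\cite{PPS22} get a similar bound for corrupted convex optimization by updating a density. More recent algorithms remove the factor $\log T$~\cite{C26,G26}. These analyses are tied to their own update rules, and they do not cover the voting algorithm. We claim no improvement on their rates.

The algorithm of Section~\ref{sec:exist} belongs to this second line. It is Follow the Approximate Leader of Hazan, Agarwal and Kale~\cite{HAK07}, run on quadratic losses of the kind used in~\cite{STBO25}, and it treats the agent's mistakes as in~\cite{STBO25,C26}. Our simplification is that counting pairs of arms replaces all the matrix inverses, determinants and integrals of the analyses above.

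Two devices in our main proof are standard. Bounding a volume from below by a shrunken copy of a convex set is familiar from the center-of-gravity method and from universal portfolios~\cite{BK99}. Bounding a sum of removal probabilities by the logarithm of a volume ratio appears, for example, in the shrinking dartboard algorithm~\cite{GVW10}.

\section{Model}

We use the model of~\cite{ABMY19}. There are $k$ arms with an unknown vector $v^*\in[0,1]^k$ of expected rewards. In round $t$, a cost vector $c^t\in\mathbb{R}^k$ is announced, the algorithm picks an arm $p_t$, and then it sees the arm $a_t$ played by the agent. It never sees a reward. For $v\in[0,1]^k$, let
\[
r_t(v)=\max_i\,(v_i-c^t_i)-(v_{a_t}-c^t_{a_t}),
\qquad
R_t(v)=\sum_{s\le t}r_s(v),
\]
with $R_0=0$. These nonnegative convex functions give the regret the agent would have if her values were $v$. Her actual regret in round $t$ is $ar_t=r_t(v^*)$. The algorithm's regret $pr_t$ is defined in the same way, with $p_t$ in place of $a_t$.

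The one assumption on the agent is that $R_t(v^*)\le f(t)$ for all $t$. As in the proof in~\cite{ABMY19}, the function $f$ is nondecreasing. We want to bound $\sum_{t\le T}pr_t$.

\section{Prediction Algorithm}

The set of consistent values at the start of round $t$, called $CV(t)$ in~\cite{ABMY19}, is
\[
K_t=\{v\in[0,1]^k:\ R_s(v)\le f(s)\text{ for all }s<t\}.
\]
The sets $K_1\supseteq K_2\supseteq\cdots$ are compact and convex, and they all contain $v^*$. Let $\mu_t$ be the uniform distribution on $K_t$, with volume measured in the affine hull of $K_t$, and let $\E_t$ denote expectation under $\mu_t$.

\begin{algorithm}[h]
\SetAlgoNoLine
\For{$t=1,2,\ldots$}{
  observe $c^t$\;
  $w_i\gets\mu_t\{v:\ v_i-c^t_i\ge v_j-c^t_j\text{ for all }j\}$, for each arm $i$\;
  pick any arm $p_t$ with the largest $w_i$, then observe $a_t$\;
}
\caption{The voting algorithm of~\cite{ABMY19}}\label{alg}
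\end{algorithm}

\subsection{Regret Analysis}

We need one geometric fact, which holds because $K_t$ is convex and has dimension at most $k$.
\begin{quote}
\emph{Shrinking.} For $z\in K_t$ and $0<\lambda\le1$, the map $v\mapsto z+\lambda(v-z)$ sends $K_t$ into itself and multiplies $\mu_t$-measure by a factor in $[\lambda^k,1]$.
\end{quote}
Define the advantage of our arm over the agent's, and our scaled excess regret, by
\[
g_t(v)=(v_{p_t}-c^t_{p_t})-(v_{a_t}-c^t_{a_t}),
\qquad
\gamma_t=\frac{\max(0,\,pr_t-ar_t)}{2k^2}.
\]
The function $g_t$ is affine, with $g_t\le r_t$ and $g_t(v^*)=ar_t-pr_t$. The first lemma says that many consistent vectors charge the agent at least $\gamma_t$.

\begin{lemma}\label{lem:vote}
$\mu_t\{g_t\ge\gamma_t\}\ge\frac1{2k}$.
\end{lemma}
\begin{proof}
Every vector has an optimal arm, so $\mu_t\{g_t\ge0\}\ge w_{p_t}\ge\frac1k$. This settles the case $\gamma_t=0$. Otherwise, let $\theta=\frac1{2k^2}$ and $\phi(v)=(1-\theta)v+\theta v^*$. The shrunken copy $\phi(K_t)$ has measure at least $(1-\theta)^k\ge1-\frac1{2k}$, so it meets $\{g_t\ge0\}$ in a set of measure at least $\frac1{2k}$. The preimage of this set under $\phi$ has at least the same measure. Each $v$ in the preimage satisfies $0\le g_t(\phi(v))=(1-\theta)g_t(v)-\gamma_t$, and hence $g_t(v)\ge\gamma_t$.\qed
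\end{proof}

We measure progress by the total width of $K_t$ and by its mean accumulated regret:
\[
W_t=\sum_{i,j}\max_{v\in K_t}(v_i-v_j),
\qquad
M_t=\E_t[R_{t-1}].
\]
Let $q_t=1-\mu_t(K_{t+1})$ be the share of $K_t$ removed in round $t$. If $q_t<1$, then $\mu_{t+1}$ is $\mu_t$ conditioned on $K_{t+1}$. Finally, let
\[
m_t=\min_{v\in K_t}R_{t-1}(v),
\qquad
S_t=f(t)-m_t\ge0.
\]
Thus $S_t$ is the largest regret budget that any consistent vector has left for round~$t$.

\begin{lemma}\label{lem:step}
$\gamma_t\le(W_t-W_{t+1})+2k\,(M_{t+1}-M_t+2q_tS_t)$.
\end{lemma}
\begin{proof}
Write $\gamma_t=\max(0,\gamma_t-S_t)+\min(\gamma_t,S_t)$. We bound the two parts in turn.

By Lemma~\ref{lem:vote}, $g_t\ge\gamma_t$ somewhere on $K_t$. On $K_{t+1}$ we have $g_t\le R_t-R_{t-1}\le S_t$. So the maximum of $v_{p_t}-v_{a_t}$ falls by at least $\gamma_t-S_t$. No term of $W_t$ rises, and therefore $\max(0,\gamma_t-S_t)\le W_t-W_{t+1}$.

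For the second part, let $Y=R_{t-1}+\min(r_t,S_t)$. Since $r_t\ge\max(0,g_t)$, Lemma~\ref{lem:vote} gives
\[
\E_t[Y]\ge M_t+\tfrac1{2k}\min(\gamma_t,S_t).
\]
On $K_{t+1}$ we have $Y\le R_t$, and the mean of $R_t$ there is $M_{t+1}\ge m_t$. On the rest of $K_t$ we have $Y\le f(t)+S_t=m_t+2S_t\le M_{t+1}+2S_t$. Hence
\[
\E_t[Y]\le M_{t+1}+2q_tS_t.
\]
Comparing the two bounds gives $\min(\gamma_t,S_t)\le2k(M_{t+1}-M_t+2q_tS_t)$.\qed
\end{proof}

Only the term $q_tS_t$ fails to telescope. Its sum is small because a vector with budget to spare keeps a whole shrunken copy of the consistent set from being removed.

\begin{lemma}\label{lem:cut}
$\sum_{t\le T}q_tS_t\le1+f(T)\bigl(1+k\ln(2T^2)\bigr)$.
\end{lemma}
\begin{proof}
For $t\le T$, the possibly empty interval $I_t=[m_t,\,f(t)-\frac1T]$ lies in $[0,f(T)]$ and has length at least $S_t-\frac1T$. Therefore
\[
\sum_{t\le T}q_tS_t\le1+\int_0^{f(T)}\sum_{t\le T:\ y\in I_t}q_t\ dy.
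\]
Fix a $y$ for which the inner sum is nonempty, and let $s$ and $u$ be its first and last indices. Choose $z\in K_u$ with $R_{u-1}(z)=m_u\le y\le f(s)-\frac1T$.

Shrink $K_s$ toward $z$ with ratio $\lambda=\frac1{2T^2}$, and let $v\in K_s$ be a point of the copy. Each coordinate of $v$ is within $\lambda$ of that of $z$, so $r_t(v)\le r_t(z)+2\lambda$ for all $t$. For $s\le t<u$ it follows that
\[
R_t(v)\le R_{u-1}(z)+2T\lambda\le f(s)\le f(t).
\]
So the copy lies in $K_u$, and
\[
\lambda^k\le\mu_s(K_u)=\prod_{s\le t<u}(1-q_t)\le\exp\Bigl(-\sum_{s\le t<u}q_t\Bigr).
\]
Since $q_u\le1$, the inner sum is at most $1+k\ln(2T^2)$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\sum_{t\le T}pr_t\le k^4\bigl(10+(19+16\ln T)f(T)\bigr).
\]
In particular, its regret is $O(k^4(f(T)+1)\ln T)$ for $T\ge2$.
\end{theorem}
\begin{proof}
We have $W_1\le k^2$ and $W_{T+1}\ge\sum_{i,j}(v^*_i-v^*_j)=0$. Also $M_1=0$ and $M_{T+1}\le f(T)$. Summing Lemma~\ref{lem:step} over $t\le T$ and applying Lemma~\ref{lem:cut} gives
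\[
\sum_{t\le T}\gamma_t\le k^2+4k+\bigl(6k+4k^2\ln(2T^2)\bigr)f(T).
\]
By the definition of $\gamma_t$, we have $\sum_{t\le T}pr_t\le f(T)+2k^2\sum_{t\le T}\gamma_t$. The bound follows, since $1+12+8\ln2<19$.\qed
\end{proof}

\subsection{Wrong Predictions}

The mistake bound of~\cite{ABMY19} follows as it does there. Suppose that in each round the optimal arm beats every other arm by at least $\delta>0$. If $p_t\ne a_t$, one of the two arms is not optimal, so $pr_t+ar_t\ge\delta$. By Theorem~\ref{thm:main}, this happens in $O(k^4(f(T)+1)\ln(T)/\delta)$ of the first $T\ge2$ rounds.

\section{The Existence Statement}\label{sec:exist}

If we may choose the algorithm, even volumes are unnecessary. Start with the function $Q_0=0$. In round $t$, let $x^t$ be any minimizer of $Q_{t-1}$ on $[0,1]^k$, and pick an arm $p_t$ that maximizes $x^t_i-c^t_i$. After seeing $a_t$, set
\[
h_t(v)=(v_{a_t}-v_{p_t})-(x^t_{a_t}-x^t_{p_t}),
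\qquad
Q_t=Q_{t-1}+h_t^2-4h_t.
\]
This is a least-squares rule, and it uses neither $f$ nor $T$.

\begin{theorem}\label{thm:exist}
This rule satisfies $\sum_{t\le T}pr_t\le3f(T)+2k^2(1+\ln T)$ for every $T\ge1$.
\end{theorem}
\begin{proof}
Let $n_t$ count the rounds $s\le t$ with $(a_s,p_s)=(a_t,p_t)$. For $v\in[0,1]^k$, expand $Q_{t-1}(v)$ around the minimizer $x^t$. The linear term is nonnegative. The quadratic term is $\sum_{s<t}(h_s(v)-h_s(x^t))^2$, in which the $n_t-1$ rounds with the same pair each contribute $h_t(v)^2$. Hence
\[
Q_t(v)\ge Q_{t-1}(x^t)+n_th_t(v)^2-4h_t(v)\ge Q_{t-1}(x^t)-\frac4{n_t}.
\]
So the minimum on the cube falls by at most $4/n_t$ in round $t$. There are $k^2$ pairs, and thus $-Q_T(v^*)\le\sum_{t\le T}4/n_t\le4k^2(1+\ln T)$. On the other hand, $h=h_t(v^*)$ satisfies $|h|\le2$, and the choice of $p_t$ gives $h\ge pr_t-ar_t$. Therefore
\[
4h-h^2\ge\min(2h,6h)\ge2\,pr_t-6\,ar_t.
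\]
Summing over $t$ gives $2\sum_{t\le T}pr_t-6f(T)\le-Q_T(v^*)\le4k^2(1+\ln T)$.\qed
\end{proof}

\section{Conclusion}

We proved the regret bound of~\cite{ABMY19} for their voting algorithm by shrinking a convex set twice and summing one inequality. The proof gives slightly more than the original statement, because the logarithm multiplies only $f(T)$. Against an agent with no regret, the algorithm's total regret is at most $10k^4$ for every horizon.

We do not know whether the factor $k^4$, or the product of $f(T)$ and $\log T$, is necessary for this algorithm. Theorem~\ref{thm:exist}, like the work on inverse optimization, shows that the prediction problem itself requires neither.

\end{document}
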